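\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newcommand{\gf}{\mathcal{GF}}
\newcommand{\ugf}{\mathcal{UGF}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\nexp}{\textsc{NExpTime}}
\newcommand{\twoexp}{\textsc{2ExpTime}}
\newcommand{\expsp}{\textsc{ExpSpace}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Dichotomy for Extensions of the Uniform Guarded Fragment by Rules of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Extensions of the Uniform Guarded Fragment}
\institute{}
\maketitle

\begin{abstract}
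Satisfiability is \nexp-complete for the uniform guarded fragment and \twoexp-complete for the full guarded fragment. We extend the former by all renamed copies of an arbitrary set of guarded sentences in Scott normal form, of bounded width, used as additional conjuncts. We prove that every such extension either is \nexp-complete and has exponential models, or is \twoexp-complete and enforces doubly exponential models. For finite sets of sentences it is decidable which case holds. The single conjunct $\forall xyz\,(R(x,y,z)\to S(x,y))$ already gives \twoexp-completeness, and there is no largest extension of the first kind. Renaming cannot be omitted from the dichotomy: we give a fixed conjunct for which the problem is \expsp-complete.
\end{abstract}

\section{Introduction}

The guarded fragment $\gf$ of Andr\'eka, van Benthem and N\'emeti \cite{ABN} consists of the first-order formulas whose quantifiers are relativised by atoms. Gr\"adel \cite{Gradel} proved that it has the finite model property and that its satisfiability problem is \twoexp-complete. The complexity drops to \textsc{ExpTime} if the number of variables or the arity is bounded.

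Two other restrictions lower the complexity without imposing such a bound. Both originate in the work of Hella and Kuusisto \cite{HK}. In a \emph{one-dimensional} formula, a block of quantifiers leaves at most one variable free. In a \emph{uniform} formula, subformulas with several free variables, other than equalities, can be combined only if they have the same free variables. Kiero\'nski \cite{Kieronski} proved that one-dimensional $\gf$ is \nexp-complete, with a lower bound that uses only uniform formulas. Jaakkola \cite{Jaakkola} proved that the uniform guarded fragment $\ugf$ is \nexp-complete as well, and conjectured that it has the exponential model property.

In this paper we ask how much non-uniformity Jaakkola's upper bound tolerates. Up to satisfiability, every guarded sentence is a conjunction of \emph{rules}
\begin{equation}\label{rule}
\forall \bar x\,\bigl(\alpha(\bar x)\to\exists \bar y\,(\beta(\bar x,\bar y)\land\psi(\bar x,\bar y))\bigr),
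\end{equation}
where $\alpha$ and $\beta$ are guards and $\psi$ is quantifier-free. Given a set $\Theta$ of such conjunctions, we consider the logic $\ugf[\Theta]$, whose sentences are conjunctions of a uniform sentence with renamed copies of members of $\Theta$. We assume that $\Theta$ has bounded width, that is, that its arities and the number of variables in its rules are bounded. Every finite $\Theta$ satisfies this assumption. No bound is placed on the uniform part.

Our main result is that there are only two possibilities. Either $\ugf[\Theta]$ has the exponential model property and is \nexp-complete, or it enforces doubly exponential models and is \twoexp-complete. The case is determined by a finite game on hypergraphs, and for finite $\Theta$ the winner can be computed. The empty set falls under the first case, which confirms the conjecture mentioned above.

The game shows that the border lies very close to $\ugf$. Conjoining uniform sentences with the one fixed sentence
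\[\forall xyz\,(R(x,y,z)\to S(x,y))\]
gives a \twoexp-complete problem, although this sentence is one-dimensional and has just one non-uniform atom. On the other hand, some rules that are neither uniform nor one-dimensional can be added without cost. There are also two rules that are harmless separately but not together, so no extension of the first kind contains all the others. Finally, if renamed copies are not allowed, a third complexity appears: we give a fixed rule whose conjunction with uniform sentences has an \expsp-complete satisfiability problem.

The closest earlier results that we know of concern individual relaxations. Kiero\'nski \cite{Kieronski} observed that one-dimensional $\gf$ becomes \twoexp-hard if constants or two-dimensional formulas are allowed. Amarilli and Benedikt \cite{AB} lowered the complexity of query answering with guarded dependencies by bounding the arity of the non-guard atoms in their bodies. Closer in form to our theorem is the dichotomy of Hemaspaandra and Schnoor \cite{HS}, by which modal satisfiability over a universal Horn class of frames is in \textsc{NP} or is \textsc{PSpace}-hard. The dichotomies for guarded logics in \cite{HLPW} concern the data complexity of queries. Our upper bound develops the local witnesses of \cite{Jaakkola}, and our lower bound stores configurations on tuples over few elements, as in \cite{Gradel}. The game resembles the termination analysis of the guarded chase \cite{CGP}, but here the rules may contain negation and disjunction, and witnesses need not be new elements.

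The paper is organised as follows. Section \ref{prelim} fixes the notation and Section \ref{game} defines the game. Sections \ref{upper} and \ref{lower} prove the two halves of the dichotomy, which is stated as Theorem \ref{main}. Section \ref{examples} applies it to concrete rules, and Section \ref{fixed} contains the \expsp-complete example. We close with two open questions.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

Vocabularies consist of relation symbols of positive arity, and equality is available. We write $A$ for the domain of $\A$ and $[k]$ for $\{1,\dots,k\}$. The \emph{support} $\{\bar a\}$ of a tuple $\bar a$ is the set of its entries. An \emph{enumeration} of a set lists it without repetitions. A \emph{fact} of $\A$ is an expression $R(\bar a)$ with $\bar a\in R^{\A}$. As in \cite{Jaakkola}, a non-empty set is \emph{live} if it is a singleton or the support of a fact. The \emph{$1$-type} $\tp(a)$ records which facts with support $\{a\}$ hold.

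A \emph{hypergraph} on $B$ is a family $\E$ of non-empty finite subsets of $B$, called \emph{edges}, which contains all singletons. We write $\E|X$ for the family of edges contained in $X$. Suppose that $h:B\to A$ is injective on every edge. Then $\A[\E,h]$ denotes the structure on $B$ in which
\[R(\bar b)\text{ holds}\iff \{\bar b\}\in\E\text{ and }\A\models R(h(\bar b)).\]

\subsection{Syntax of $\ugf$ and of its extensions}

Formulas of $\gf$ are built from atoms by Boolean connectives and by quantification $\exists\bar y\,(\alpha\land\psi)$, where the atom $\alpha$, the \emph{guard}, contains $\bar y$ and all free variables of $\psi$. Equalities may be guards. We use the following results of \cite{Gradel}: satisfiability for $\gf$ is in \twoexp, and every satisfiable sentence of $\gf$ has a finite model.

A formula of $\gf$ is \emph{uniform} if each of its subformulas, with set of free variables $X$, is a Boolean combination of equalities, formulas with at most one free variable, and atomic or quantified formulas whose set of free variables is exactly $X$. Here a block of quantifiers counts as one step. The uniform formulas form $\ugf$.

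When we write a guard as $\alpha(\bar x)$, exactly the variables $\bar x$ occur in it. Thus a tuple satisfying a guard has live support. A quantifier-free formula $\chi(\bar x)$ is \emph{uniform in $\bar x$} if each of its relational atoms contains either just one variable or all of $\bar x$.

A \emph{rule} is a sentence of the form (\ref{rule}), where $\bar x$ is non-empty, $\bar y$ may be empty, and $\psi$ is any quantifier-free formula. Taking $\beta=\alpha$, we regard $\forall\bar x\,(\alpha\to\psi)$ as a rule. An \emph{existential requirement} is a rule in which $\psi$ is uniform in $\bar x\bar y$. A \emph{universal requirement} is a sentence
\[\forall\bar x\,\bigl(\kappa(\bar x)\to(\eta(\bar x)\to\forall\bar y\,(\gamma(\bar x,\bar y)\to\psi(\bar x,\bar y)))\bigr),\]
where $\kappa$ and $\gamma$ are guards, $\eta$ is uniform in $\bar x$ and $\psi$ is uniform in $\bar x\bar y$. A sentence of $\ugf$ is in \emph{normal form} if it is a conjunction of such requirements and of sentences $\exists z\,\mu(z)$ with $\mu$ atomic.

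\begin{lemma}[{\cite[Section 5.1]{Jaakkola}}]\label{nf}
A nondeterministic polynomial-time procedure transforms each sentence $\varphi\in\ugf$ into a sentence in normal form with additional fresh symbols. Every output implies $\varphi$, and every model of $\varphi$ can be expanded to a model of some output.
\end{lemma}

\begin{lemma}\label{pullback}
Let $\B=\A[\E,h]$. If $\chi$ is uniform in $\bar x$ and $\{\bar b\}\in\E$, then $\B\models\chi(\bar b)$ iff $\A\models\chi(h(\bar b))$. Moreover, $\B$ satisfies every universal requirement that $\A$ satisfies.
\end{lemma}
\begin{proof}
The map $h$ is injective on $\{\bar b\}$, and the support of each relational atom of $\chi(\bar b)$ is an edge. This gives the first claim. If $\B\models\kappa(\bar a)\land\gamma(\bar a,\bar b)$, then $\{\bar a\}$ and $\{\bar a\bar b\}$ are edges, so the first claim applies to $\kappa,\eta,\gamma$ and $\psi$. \qed
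\end{proof}

\begin{definition}
A \emph{rule sentence} is a finite conjunction of rules. A \emph{copy} of it is obtained by renaming its relation symbols, preserving arities. For a set $\Theta$ of rule sentences, $\ugf[\Theta]$ consists of the sentences $\varphi\land\theta_1\land\dots\land\theta_m$, where $\varphi\in\ugf$, $m\geq 0$ and each $\theta_i$ is a copy of a member of $\Theta$. The conjuncts may share symbols. The set $\Theta$ has \emph{width at most $w$} if its rules have at most $w$ variables and its symbols have arity at most $w$.
\end{definition}

If $\Theta$ is infinite, inputs to the satisfiability problem are assumed to belong to $\ugf[\Theta]$. In Sections \ref{game}--\ref{lower} we fix $w\geq2$ and a set $\Theta$ of width at most $w$. Constants hidden in asymptotic notation may depend on them. We always assume that $\Theta$ contains the \emph{growth rules}
\[\forall x_1\dots x_k\Bigl(P(x_1,\dots,x_k)\to\exists x_{k+1}\dots x_r\bigl(Q(x_1,\dots,x_r)\land\bigwedge_{i<j\leq r}x_i\neq x_j\bigr)\Bigr)\]
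for $1\leq k<r\leq w$. They are uniform, so adding them does not change the logic.

\section{A game on shapes}\label{game}

To satisfy a uniform sentence it is enough to pass from a live set to larger live sets and to singletons. The sets cannot grow for long, and this is the source of the upper bound in \cite{Jaakkola}. A non-uniform rule may force a new proper subset of a witness to be live, and the growth can then start again. The game tests whether this can go on forever.

A \emph{shape} is a hypergraph $H$ on a set $V(H)$ of at most $w$ vertices such that $V(H)\in H$. An \emph{extension} of $H$ is a shape $H'$ with $V(H)\in H'$ and $H'|V(H)=H$. The \emph{successors} of this extension are the shapes $H'|Z$ with $Z\in H'\setminus H$ and $|Z|\geq2$. Thus the trivial extension $H$ has no successors, while every other extension is one of its own successors.

\begin{definition}
A \emph{challenge} at a shape $H$ consists of a sentence $\theta\in\Theta$, a rule (\ref{rule}) of $\theta$, a finite model $\M$ of $\theta$, an injection $f:V(H)\to M$, and a tuple $\bar a$ with support $V(H)$ such that $\M\models\alpha(f(\bar a))$.

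An \emph{answer} to it is an extension $H'$ of $H$ for which there are an injection $f':V(H')\to M$ extending $f$ and a tuple $\bar b$ such that $\{\bar a\bar b\}=V(H')$ and
\[\M[H',f']\models\beta(\bar a,\bar b)\land\psi(\bar a,\bar b).\]
\end{definition}

If $H$ has $k$ vertices and $k<r\leq w$, the corresponding growth rule gives challenges at $H$ whose answers are exactly the extensions with $r$ vertices. We call them \emph{growth challenges of size $r$}. The growth rules give no other challenges.

In a round of the game, one player poses a challenge, the other answers it, and the first picks a successor as the next position. The answering player wins if he can always answer and the play is finite. Formally, let $\Safe_0=\emptyset$, and let $\Safe_{i+1}$ be the class of shapes at which every challenge has an answer with all successors in $\Safe_i$. These classes increase and are closed under isomorphism. Hence they stabilise after at most $s$ steps, where $s$ is the number of shapes up to isomorphism.

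\begin{definition}
A shape is \emph{safe} if it belongs to some $\Safe_i$, and the least such $i$ is its \emph{rank}. The set $\Theta$ is \emph{tame} if the shape with one vertex is safe, and \emph{wild} otherwise.
\end{definition}

At a safe shape, every challenge has an answer whose successors are all safe and of smaller rank. We call such an answer \emph{good}. At an unsafe shape, there is a challenge each of whose answers, if it has any, has an unsafe successor.

\begin{lemma}\label{decidable}
Given $w$ and a finite $\Theta$, it is decidable whether $\Theta$ is tame.
\end{lemma}
\begin{proof}
It suffices to compute $\Safe_{i+1}$ from $\Safe_i$. Fix $H$, $\theta\in\Theta$, a rule of $\theta$ and a tuple $\bar a$ with support $V(H)$. There are finitely many such choices up to isomorphism. We use vertices as variables, and let $\delta_V$ say that the members of $V$ are distinct.

Let $H'$ be an extension with new vertices $\bar z$, and let $\{\bar a\bar b\}=V(H')$. Obtain $\psi'$ from $\psi(\bar a,\bar b)$ by replacing with $\bot$ each relational atom whose set of variables is not in $H'$, and put
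\[\chi_{H',\bar b}:=\exists\bar z\,(\beta(\bar a,\bar b)\land\delta_{V(H')}\land\psi').\]
Then $H'$ answers the challenge given by $\M$ and $f$ iff some $\chi_{H',\bar b}$ holds in $\M$ under the assignment $f$. Let $\bar v$ enumerate $V(H)$, and consider
\[\theta\land\exists\bar v\,\Bigl(\alpha(\bar a)\land\delta_{V(H)}\land\bigwedge\neg\chi_{H',\bar b}\Bigr).\]
The conjunction ranges over the finitely many pairs $(H',\bar b)$, up to the names of the new vertices, in which $H'$ has all its successors in $\Safe_i$. Now $H\notin\Safe_{i+1}$ iff one of these sentences has a finite model. They belong to $\gf$, so this is decidable. \qed
\end{proof}

\section{Tame extensions have small models}\label{upper}

Suppose that $\Theta$ is tame. Let $\xi=\varphi\land\theta_1\land\dots\land\theta_m$ be a sentence of $\ugf[\Theta]$ of length $n$, with $\varphi$ in normal form, and let $\A$ be a finite model of $\xi$. The \emph{rules of $\xi$} are those of the $\theta_i$ and the existential requirements of $\varphi$. A structure \emph{serves} a set $X$ if, for each rule of $\xi$, every tuple with support $X$ that satisfies $\alpha$ has a witness for $\beta\land\psi$.

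\begin{lemma}\label{block}
For every $a\in A$ there are a structure $\B=\A[\E,h]$ of size $2^{O(n^2\log n)}$ and an element $c\in B$ with $h(c)=a$ such that $\B$ serves $\{c\}$ and every edge with at least two elements.
\end{lemma}
\begin{proof}
Start with $B=\{c\}$ and $h(c)=a$. We process the edge $\{c\}$, and afterwards each added edge with at least two elements. Every added edge will contain an element created in the same step. Hence $\E|X$ does not change once $X$ is an edge. We maintain that $\E|X$ is safe whenever $X$ is to be processed and $|X|\leq w$.

To process $X$, consider each rule of $\xi$ and each $\bar a$ with support $X$ such that $\A\models\alpha(h(\bar a))$.
\begin{itemize}
\item Suppose that the rule belongs to $\theta_i$. Then $|X|\leq w$. Undoing the renaming turns $\A$ into a finite model of a member of $\Theta$, and together with $h$ and $\bar a$ this gives a challenge at $\E|X$. Choose a good answer $H'$ whose new vertices are fresh. Add its vertices and edges, and extend $h$ by the injection $f'$ of the answer.
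\item Suppose that the rule belongs to $\varphi$. Choose a witness $\bar b$ for $h(\bar a)$ in $\A$. Extend $X$ by fresh elements to a set $Y$, and extend $h$ so that it maps $Y$ bijectively onto $\{h(\bar a)\bar b\}$. If $|X|<|Y|\leq w$, add the edges of a good answer, with vertex set $Y$, to a growth challenge of size $|Y|$ at $\E|X$. Otherwise add only $Y$ and the new singletons; if $Y=X$, this adds nothing.
\end{itemize}
The tuple $\bar a$ now has a witness in $\A[\E,h]$. In the first case this is the definition of an answer, and in the second it follows from Lemma \ref{pullback}. Later steps do not change the structure on existing elements.

The processed edges form a tree. Along a branch, the ranks decrease as long as the edges have at most $w$ elements. Once an edge has more than $w$ elements, only rules of $\varphi$ apply, and the edges grow strictly. No edge has more than $n$ elements, so the height is at most $s+n$. Each edge has at most $n\cdot n^n\cdot2^w$ children, and the bound follows. \qed
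\end{proof}

We call $\B$ a \emph{block} and $c$ its \emph{root}. We now arrange copies of blocks so that every element is a root and two copies share at most one element. For this we use the classical Sidon set given by a parabola, cf.\ \cite{ET}.

\begin{theorem}\label{tame}
If $\Theta$ has bounded width and is tame, then every satisfiable $\xi\in\ugf[\Theta]$ has a model of size $2^{|\xi|^{O(1)}}$, and satisfiability for $\ugf[\Theta]$ is \nexp-complete.
\end{theorem}
\begin{proof}
By the finite model property of $\gf$ and Lemma \ref{nf}, we may assume that $\xi$ and $\A$ are as above. Let $P$ be the set of $1$-types realised in $\A$, so that $|P|\leq2^n$. Take disjoint blocks $\B_\pi$, $\pi\in P$, where the root of $\B_\pi$ has type $\pi$. Let $p$ be the least odd prime exceeding their total size. Number their elements injectively by $\nu(b)\in\mathbb Z_p$, and put $g(b)=(\nu(b),\nu(b)^2)$. For $b\neq b'$, the difference $g(b)-g(b')$ determines $\nu(b)-\nu(b')$ and $\nu(b)+\nu(b')$, and hence determines $b$ and $b'$.

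For every $\pi\in P$ and $t\in\mathbb Z_p^2$, place a copy of $\B_\pi$ in $P\times\mathbb Z_p^2$ by the injection
\[b\mapsto(\tp(b),\,t+g(b)).\]
Let $\mathfrak C$ be the union of these copies. Suppose that the copies given by $(\pi,t)$ and $(\pi',t')$ share two elements, with preimages $b_1,b_2$ and $b_1',b_2'$. Then $g(b_1)-g(b_2)=g(b_1')-g(b_2')$, so $b_1=b_1'$ and $(\pi,t)=(\pi',t')$. Thus different copies share at most one element, and they agree on its $1$-type. Every copy is therefore an induced substructure of $\mathfrak C$.

Every element of $P\times\mathbb Z_p^2$ is the root of a copy, and every live set with at least two elements is an edge of a copy. By Lemma \ref{block}, $\mathfrak C$ satisfies the rules of $\xi$. A violation of a universal requirement would lie within a live set, hence within a copy, contradicting Lemma \ref{pullback}. The conjuncts $\exists z\,\mu(z)$ hold because all types in $P$ are realised. So $\mathfrak C$ is a model of $\xi$ of size $|P|p^2=2^{O(n^2\log n)}$.

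A model of exponential size can be guessed and checked in exponential time. The lower bound holds already for $\ugf$ \cite{Kieronski}. \qed
\end{proof}

\section{Complexity of wild extensions}\label{lower}

We first show that a uniform sentence can store an exponentially long word on a set and keep it unchanged along inclusions. An unsafe shape will then provide arbitrarily long sequences $X\subset Y\supseteq X'\subset Y'\supseteq\cdots$ along which a computation can run.

\subsection{Labellings}

Fix a finite alphabet $\Delta$ with a blank $\square$ and a letter $\sharp$. Given $n\geq1$, we consider words of length $2^n$ whose positions are numbered modulo $2^n$. A map $F$ on such words is \emph{local} if letter $i$ of $F(c)$ is a fixed function, independent of $i$ and $n$, of letters $i-1$, $i$ and $i+1$ of $c$. An \emph{initial word} consists of at most $n$ explicitly given letters followed by blanks.

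Let $\LL$ be a family of sets whose sizes lie between $2$ and $w$. We code it by relations $L_2,\dots,L_w$, where $L_r$ consists of all enumerations of the $r$-element members. That given relations code a family is expressed by a fixed uniform sentence. A \emph{labelling} of $\LL$ is a map $\lambda:\LL\to\Delta^{2^n}$ such that $\lambda(X)=\lambda(Y)$ whenever $X\subseteq Y$.

For $\bar x\in L_r$ and $\bar u\in\{\bar x\}^n$, let $\pos(\bar x,\bar u)$ be the number whose $i$-th binary digit is $1$ iff $u_i=x_1$. Since $r\geq2$, all positions arise in this way. We code $\lambda$ by relations $T_{r,a}$, $a\in\Delta$, where $T_{r,a}$ consists of those $(\bar x,\bar u)$ for which $\lambda(\{\bar x\})$ has the letter $a$ at position $\pos(\bar x,\bar u)$.

We call a condition \emph{expressible} if one can compute, in time polynomial in $n$, a sentence of $\ugf$ with auxiliary symbols such that a structure satisfies the condition iff it can be expanded to a model of the sentence.

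\begin{lemma}\label{labels}
It is expressible that the relations $L_r$ and $T_{r,a}$ code a family and a labelling of it. For labelled families $(\LL,\lambda)$ and $(\LL',\lambda')$ so coded and a relation $P$, it is also expressible that every tuple in $P$ enumerates a set $X\in\LL$ with a specified one of the following properties:
\begin{enumerate}
\item $\lambda(X)$ is a given initial word;
\item $\lambda(X)$ does not contain $\sharp$;
\item $X\in\LL'$ and $\lambda'(X)=F(\lambda(X))$, for a fixed local map $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first a condition
\begin{equation}\label{inner}
\forall\bar x\,\bigl(P(\bar x)\to\forall u_1,\dots,u_\ell\in\{\bar x\}\ \chi\bigr),
\end{equation}
where $\chi$ is a Boolean combination of equalities and of atoms containing all of $\bar x$. For each symbol $T$ in (\ref{inner}), including $P$, put $T^0=T$ and introduce symbols $T^1,\dots,T^\ell$. For all $j<\ell$ and all $i$ up to the arity of $T$, add the universal closure of
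\[T^j(\bar z,u_1,\dots,u_j)\leftrightarrow T^{j+1}(\bar z,u_1,\dots,u_j,z_i).\]
The two sides have the same variables, so this is a conjunction of two uniform guarded implications. These axioms imply $T^\ell(\bar z,\bar u)\leftrightarrow T(\bar z)$ whenever $\bar u\in\{\bar z\}^\ell$. They hold if $T^j$ is interpreted as $\{(\bar z,\bar u)\mid T(\bar z),\ \bar u\in\{\bar z\}^j\}$. Hence (\ref{inner}) is expressed by the axioms and the uniform sentence $\forall\bar x\bar u\,(P^\ell(\bar x,\bar u)\to\chi')$, where $\chi'$ has $T^\ell(\bar z,\bar u)$ in place of each relational atom $T(\bar z)$. The increase in length is polynomial.

That a position equals a given number, or that two positions are equal or consecutive, can be said by a Boolean combination of equalities of polynomial length. So we can say in the form (\ref{inner}) that, for $\bar x\in L_r$, each $\bar u$ satisfies $T_{r,a}(\bar x,\bar u)$ for exactly one $a$. We can likewise say that $T_{r,a}(\bar x,\bar u)\leftrightarrow T_{r,a}(\bar x',\bar u')$ whenever $\bar x'$ is a permutation of $\bar x$ and $\pos(\bar x,\bar u)=\pos(\bar x',\bar u')$. A further uniform sentence says that $T_{r,a}(\bar x,\bar u)$ implies $\bar u\in\{\bar x\}^n$ and $L_r^n(\bar x,\bar u)$. Together these state that the $T_{r,a}$ code a map $\LL\to\Delta^{2^n}$. This map is a labelling iff the uniform sentences
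\[\forall\bar x\bar u\,\bigl(T_{r,a}(\bar x,\bar u)\to\forall\bar y\,(L^n_{r'}(\bar x,\bar y,\bar u)\to T_{r',a}(\bar x,\bar y,\bar u))\bigr)\]
hold for all $a\in\Delta$ and $2\leq r<r'\leq w$. The three remaining conditions have the form (\ref{inner}), with quantification over at most three positions. \qed
\end{proof}

Four local maps $F_{e,d}$, where $e,d\in\{0,1\}$, define a \emph{word game}. At a word $c$ the first player picks $e$, the second picks $d$, and the play moves to $F_{e,d}(c)$. A word is \emph{winning} if, starting from it, the first player can ensure that $\sharp$ never occurs.

For suitable $\Delta$ and $F_{e,d}$ it is \twoexp-hard to decide whether an initial word is winning, with $n$ given in unary. Indeed, by \cite{CKS} some \twoexp-hard language is decided by an alternating machine that uses exponential space, has two transitions in each non-halting configuration, and halts on all branches. Write the state in the scanned cell. Let $F_{e,d}$ perform transition $e$ in existential states and transition $d$ in universal states, leave accepting configurations unchanged, and turn a rejecting state into $\sharp$.

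\subsection{The reduction}

Suppose that $\Theta$ is wild. Let $\U$ be the finite set of unsafe shapes whose vertex set is $[k]$ for some $k\leq w$. It contains the shape $H_0$ on $[1]$. For each $H\in\U$ fix a challenge all of whose answers have an unsafe successor. Let $\theta_H$ and $\M_H$ be its sentence and its model. We may assume that its injection is an inclusion $V(H)\subseteq M_H$.

Let $m$ be the largest size of a model $\M_H$, and fix a set of $(w+1)m$ \emph{colours}. An \emph{index} is a triple $v=(H,\iota,d)$, where $H\in\U$, $\iota$ is an injection from $M_H$ to the colours, and $d\in\{0,1\}$. Fix an index $v_0=(H_0,\iota_0,0)$. Each index $v$ has its own copy $\sigma_v$ of the vocabulary of $\theta_H$, and we write $\theta_v$ and $\M_v$ for the corresponding copies of $\theta_H$ and $\M_H$. We also use unary symbols $C_{v,b}$ for $b\in M_H$, and symbols $E_2,\dots,E_w$ which are required to code a family of sets. Adding the singletons to this family gives a hypergraph $\E$.

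The fixed sentence $\Gamma$ states the following for all indices $v$.
\begin{enumerate}
\item[(C1)] The sentence $\theta_v$ holds.
\item[(C2)] The sets $C_{v,b}$ are pairwise disjoint. We write $D_v$ for their union, and put $h_v(x)=b$ for $x\in C_{v,b}$.
\item[(C3)] If the support of a $\sigma_v$-fact meets $D_v$, then it is an edge contained in $D_v$.
\item[(C4)] If $X\subseteq D_v$ is an edge, then $h_v$ is injective on $X$. Moreover, for all $R\in\sigma_v$ and all $\bar a$ with support $X$, $R(\bar a)$ holds iff $\M_v\models R(h_v(\bar a))$.
\item[(C5)] Some element $x$ satisfies $h_{v_0}(x)=1$.
\end{enumerate}
Conditions (C2)--(C5) are uniform, since they relate only unary atoms, equalities and atoms with a common support. Hence $\Gamma\in\ugf[\Theta]$.

Let $v=(H,\iota,d)$. A \emph{$v$-carrier} is an edge $X\subseteq D_v$ with $|X|\geq2$ such that $h_v(X)$ is not a proper subset of $V(H)$. It is \emph{new} if $h_v(X)\not\subseteq V(H)$. The family $\LL_v$ of $v$-carriers is definable by uniform sentences.

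\begin{lemma}\label{step}
Consider a model of $\Gamma$, an index $v=(H,\iota,d)$ and an edge $X\subseteq D_v$ such that $h_v$ restricts to an isomorphism from $\E|X$ onto $H$. Then there are new $v$-carriers $Y$ and $Z$ such that $X\subseteq Y$, $Z\subseteq Y$ and $\E|Z$ is unsafe.
\end{lemma}
\begin{proof}
Identify $X$ with $V(H)$ through $h_v$, and consider the rule and the tuple $\bar a$ of the challenge fixed for $H$. By (C4), $\alpha(\bar a)$ holds in the vocabulary $\sigma_v$. By (C1), $\bar a$ has a witness $\bar b$. The set $Y=\{\bar a\bar b\}$ is an edge contained in $D_v$. This follows from (C3), unless $\beta$ is an equality, in which case $Y=X$.

By (C3) and (C4), the $\sigma_v$-structure induced on $Y$ is exactly $\M_v[\E|Y,h_v]$. So $\E|Y$ is an answer to the challenge, and it has an unsafe successor $\E|Z$. We have $|Z|\geq2$ and $Z\not\subseteq X$. Since $h_v$ is injective on $Y$, both $Z$ and $Y$ are new $v$-carriers. \qed
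\end{proof}

Given a word game and an initial word $c_0$, let $\Phi$ be the conjunction of $\Gamma$ with sentences expressing the following.
\begin{enumerate}
\item[(C6)] Each $\LL_v$ has a labelling $\lambda_v$ in which $\sharp$ does not occur, and all values of $\lambda_{v_0}$ equal $c_0$.
\item[(C7)] For each enumeration $z_1,\dots,z_k$ of a new $v$-carrier $Z$ there is $e\in\{0,1\}$ with the following property. For all $d\in\{0,1\}$ and all $H\in\U$ with $V(H)=[k]$, some index $v'=(H,\iota,d)$ satisfies
\[h_{v'}(z_i)=i\ \text{ for all }i\in[k],\qquad\lambda_{v'}(Z)=F_{e,d}(\lambda_v(Z)).\]
\end{enumerate}
To express (C7), introduce $k$-ary relations $P_{v,v',e}$ whose tuples are required, by Lemma \ref{labels}, to satisfy the last equation. What remains is a fixed Boolean combination of unary atoms and atoms $P_{v,v',e}(\bar z)$, guarded by the relation that codes the $k$-element members of $\LL_v$. Thus $\Phi\in\ugf[\Theta]$, and it is computable in time polynomial in $n$.

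\subsection{Correctness of the reduction}

\begin{lemma}\label{sound}
If $\N\models\Phi$, then $c_0$ is winning. Moreover, the first player has a winning strategy under which only $O(|N|^w)$ different words can occur.
\end{lemma}
\begin{proof}
Let $W$ be the set of words $\lambda_v(Z)$, where $v$ is an index and $Z$ is a new $v$-carrier with $\E|Z$ unsafe. Then $|W|=O(|N|^w)$, and no word in $W$ contains $\sharp$. By (C5), Lemma \ref{step} and (C6), we have $c_0\in W$.

Let $c=\lambda_v(Z)\in W$ with $Z$ as above. Enumerate $Z$ as $z_1,\dots,z_k$, and let $H\in\U$ be the image of $\E|Z$ under $z_i\mapsto i$. Take $e$ from (C7). For either value of $d$ we obtain an index $v'$ such that Lemma \ref{step} applies to $v'$ and the edge $Z$. It gives new $v'$-carriers $Y\supseteq Z$ and $Z'\subseteq Y$ with $\E|Z'$ unsafe. Then
\[F_{e,d}(c)=\lambda_{v'}(Z)=\lambda_{v'}(Y)=\lambda_{v'}(Z')\in W.\]
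So the first player can keep the play inside $W$. \qed
\end{proof}

For the converse we glue copies of the models $\M_H$ into a tree. An element may belong to infinitely many copies, while there are only finitely many vocabularies. The colours will prevent copies that use the same vocabulary from interfering with each other.

\begin{lemma}\label{complete}
If $c_0$ is winning, then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
We build a tree of \emph{cells}. A cell has a set of elements $I$, by which we also denote it, a shape $H\in\U$, a bijection $h_I:I\to M_H$, a bit $d$ and a winning word $c_I$. Its \emph{base} is $h_I^{-1}(V(H))$. A set $Z\subseteq I$ is \emph{new in $I$} if $2\leq|Z|\leq w$ and $Z$ is not contained in the base.

The root has shape $H_0$, bit $0$ and word $c_0$, and all its elements are created in it. Given a cell $I$, choose $e$ so that $F_{e,0}(c_I)$ and $F_{e,1}(c_I)$ are winning. For every enumeration $z_1,\dots,z_k$ of a set that is new in $I$, every $H'\in\U$ on $[k]$ and every bit $d'$, add a child $I'$ with shape $H'$, bit $d'$ and word $F_{e,d'}(c_I)$. It contains $z_1,\dots,z_k$, with $h_{I'}(z_i)=i$, and its other elements are created in it. Let $J(x)$ be the cell in which $x$ is created. The cells containing $x$ form a connected subtree whose top is $J(x)$.

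Next we colour the elements, as in the greedy arguments for weak colouring numbers \cite{KY}. On the root $I$ put $\col=\iota_0\circ h_I$. In any other cell, give the created elements distinct colours that occur in none of the cells $J(x)$ with $x$ in the base. At most $wm$ colours are excluded, so this is possible. By induction, $\col$ is injective on every cell. We call $I$ a \emph{$v$-cell} for the index $v=(H,\col\circ h_I^{-1},d)$.

On a $v$-cell with $v=(H,\iota,d)$ we have $h_I=\iota^{-1}\circ\col$. So the maps $h_I$ of all $v$-cells combine into a map $h_v$ on their union $D_v$. Let $\E$ consist of the non-empty sets of at most $w$ elements that are contained in a cell.

\medskip\noindent\emph{Claim 1. Every edge $X\subseteq D_v$ is contained in a $v$-cell.}

Since $X$ lies in a cell, the cells $J(x)$, $x\in X$, lie on one branch. Choose $x\in X$ with $J(x)$ lowest, so that $X\subseteq J(x)$. Let $I$ be a $v$-cell containing $x$, and let $y\in X$. Since $y\in D_v$, some $y'\in I$ has the colour of $y$. Both $J(x)$ and $J(y')$ lie on the path from the root to $I$. If $J(y')$ were strictly below $J(x)$, then $x$ would be in the base of $J(y')$. The colour of $y'$ would then not occur in $J(x)$, although $y\in J(x)$. Hence $J(y')$ is at or above $J(x)$, and $y'\in J(x)$. The colouring is injective on $J(x)$, so $y=y'\in I$.

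\medskip\noindent\emph{Claim 2. Every $v$-carrier $X$ is contained in only one $v$-cell.}

A set that is new in $I$ contains an element created in $I$, so $I$ is the topmost cell containing it. Thus a set is new in at most one cell. If $X$ is a new $v$-carrier, it is new in every $v$-cell containing it, and we are done. Otherwise $X$ is the base of every such cell. Since $|X|\geq2$, such a cell is not the root, and its parent is the unique cell in which $X$ is new. Among the children of that parent it is determined by $v$ and by the enumeration of $X$ that $h_v$ gives.

\medskip
The domain of our model consists of the elements of the cells and countably infinitely many further elements, whose singletons we add to $\E$. To interpret $\sigma_v$, put a copy of $\M_v$ on each $v$-cell using $h_v$. Partition the complement of $D_v$ into sets of size $|M_v|$, and put a copy of $\M_v$ on each of these too. Every copy is an induced $\sigma_v$-substructure. For the $v$-cells this holds because $h_v$ maps each $\sigma_v$-fact on $D_v$ to a fact of $\M_v$. Every tuple satisfying a guard of $\theta_v$ lies in a copy and has its witnesses there, so (C1) holds. Conditions (C2), (C3) and (C5) hold by construction, and (C4) follows from Claim 1.

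For a $v$-carrier $X$ put $\lambda_v(X)=c_I$, where $I$ is the $v$-cell containing $X$. By the two claims this is a well-defined labelling. Winning words do not contain $\sharp$, and the root is the only $v_0$-cell, so (C6) holds. Finally, a new $v$-carrier is new in its $v$-cell, and the children of that cell witness (C7). \qed
\end{proof}

We can now put the two halves together.

\begin{theorem}\label{main}
Let $\Theta$ be a set of rule sentences of bounded width. Exactly one of the following holds.
\begin{enumerate}
\item Every satisfiable $\xi\in\ugf[\Theta]$ has a model of size $2^{|\xi|^{O(1)}}$, and satisfiability for $\ugf[\Theta]$ is \nexp-complete.
\item There are satisfiable sentences $\xi_n\in\ugf[\Theta]$ of length $n^{O(1)}$ whose models all have at least $2^{\Omega(2^n)}$ elements, and satisfiability for $\ugf[\Theta]$ is \twoexp-complete.
\end{enumerate}
The first case holds iff $\Theta$ is tame. Given a finite $\Theta$, it is decidable which case holds.
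\end{theorem}
\begin{proof}
If $\Theta$ is tame, apply Theorem \ref{tame}. If it is wild, Lemmas \ref{sound} and \ref{complete} give \twoexp-hardness, and the upper bound is inherited from $\gf$. To obtain $\xi_n$, let all four maps $F_{e,d}$ perform one step of a deterministic machine that keeps incrementing a binary counter filling its tape, and never writes $\sharp$. The corresponding sentence $\Phi$ is satisfiable by Lemma \ref{complete}. Every play visits $2^{\Omega(2^n)}$ words, so Lemma \ref{sound} gives the bound on its models.

The bounds on model size make the two cases incompatible. In particular, tameness does not depend on the choice of $w$. Decidability is Lemma \ref{decidable}. \qed
\end{proof}

\section{Tame and wild rules}\label{examples}

We first show that one non-uniform atom can destroy the \nexp\ upper bound, whatever the two arities involved.

\begin{theorem}\label{projection}
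Let $2\leq k<r$ and $\theta=\forall x_1\dots x_r\,(R(x_1,\dots,x_r)\to S(x_1,\dots,x_k))$. Then $\{\theta\}$ is wild. Moreover, satisfiability is \twoexp-complete already for the sentences $\varphi\land\theta$ with $\varphi\in\ugf$.
\end{theorem}
\begin{proof}
Suppose that some shape with $k$ vertices is safe, and let $H$ be one of least rank. Let $H'$ be a good answer to a growth challenge of size $r$. It is its own successor, so it is safe. Choose a $k$-element set $Z\subseteq V(H')$ different from $V(H)$. By the choice of $H$, we have $Z\notin H'$. Now challenge $H'$ with $\theta$, the model on $V(H')$ in which $R$ and $S$ hold everywhere, and an enumeration of $V(H')$ that lists $Z$ first. This challenge has no answer, a contradiction. So all shapes with $k$ vertices are unsafe. A growth challenge of size $k$ then shows that the shape with one vertex is unsafe.

For the second claim, take a sentence of $\ugf[\{\theta\}]$, renamed so that it mentions neither $R$ nor $S$. Add the conjunct $\theta$, and replace each copy $\forall\bar x\bar y\,(R_i(\bar x,\bar y)\to S_i(\bar x))$ by the uniform sentence
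\[\forall\bar x\bar y\,(R_i(\bar x,\bar y)\to R(\bar x,\bar y))\ \land\ \forall\bar x\,\bigl(S(\bar x)\to(S_i(\bar x)\lor\neg\exists\bar y\,R_i(\bar x,\bar y))\bigr).\]
The result implies the original sentence. Conversely, a model of the original becomes a model of the result if we let $R$ and $S$ hold everywhere. \qed
\end{proof}

Nevertheless, uniformity is not necessary for the upper bound. Call a rule (\ref{rule}), with $\psi$ in negation normal form, \emph{ascending} if $\bar x$ is a single variable, or if each unnegated relational atom of $\psi$ contains either just one variable or all of $\bar x$. Negated atoms are unrestricted.

\begin{proposition}\label{ascending}
If $\Theta$ has bounded width and all its rules are ascending, then $\Theta$ is tame.
\end{proposition}
\begin{proof}
The growth rules are ascending. Given a challenge at $H$, identify $V(H)$ with its image in $\M$, choose a witness $\bar b$ in $\M$, and let $Y=\{\bar a\bar b\}$. If $|V(H)|=1$, let $H'$ consist of all non-empty subsets of $Y$. Otherwise let it consist of $H$, the singletons of $Y$, and all $Z$ with $V(H)\subseteq Z\subseteq Y$. Keeping only the facts with support in $H'$ preserves $\beta(\bar a,\bar b)$ and every true literal of $\psi(\bar a,\bar b)$, so $H'$ is an answer. Its successors have more vertices than $H$. By downward induction on the number of vertices, every shape is safe. \qed
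\end{proof}

The next result shows that tameness cannot be checked one rule at a time. By Theorem \ref{main}, it also shows that no extension $\ugf[\Theta]$ with the exponential model property contains all the others.

\begin{proposition}
There are rules $\theta_1$ and $\theta_2$ such that $\{\theta_1\}$ and $\{\theta_2\}$ are tame, but $\{\theta_1,\theta_2\}$ is wild.
\end{proposition}
\begin{proof}
Let $\chi$ be the conjunction of $T(x,y,z)$, $T(x,y,u)$ and the statement that $x,y,z,u$ are distinct. Put
\begin{align*}
\theta_1&:=\forall xy\,\bigl(S(x,y)\to\exists zu\,(R(x,y,z,u)\land\chi)\bigr),\\
\theta_2&:=\forall xyzu\,\bigl(R(x,y,z,u)\to(\chi\to S(z,u))\bigr).
\end{align*}
The rule $\theta_1$ is ascending, although it is neither uniform nor one-dimensional. For $\{\theta_2\}$, consider the shapes whose edges with at least two elements form a chain under inclusion. At such a shape, a challenge from $\theta_2$ is answered by the trivial extension, since $\chi$ needs two incomparable edges of size three. A growth challenge is answered by adding only the new singletons and the full vertex set, which gives a larger shape of the same kind. By downward induction all these shapes are safe.

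Now take both rules, and suppose that the shape $H$ with two vertices $x,y$ is safe. Let $\M$ be the four-element structure in which every relation holds of exactly the tuples without repetitions. It satisfies both rules. Challenge $H$ with $\theta_1$ and $\M$. A good answer $H'$ is safe, has vertices $x,y,z,u$, and contains $\{x,y,z\}$ and $\{x,y,u\}$. It does not contain $\{z,u\}$, since that would give a successor isomorphic to $H$. But then the challenge at $H'$ given by $\theta_2$, $\M$ and $(x,y,z,u)$ has no answer. So $H$ is unsafe, and a growth challenge of size $2$ shows that $\{\theta_1,\theta_2\}$ is wild. \qed
\end{proof}

\section{Extensions without renaming}\label{fixed}

In Section \ref{lower} we used several copies of a sentence to make the computation branch. In Theorem \ref{projection} one copy could simulate the others, but a single copy can also behave differently. Consider
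\[\theta_\infty:=\forall xy\,\bigl(S(x,y)\to\exists z\,(R(x,y,z)\land S(y,z)\land\neg S(y,x))\bigr).\]
It makes $S$ asymmetric, so the elements $x,y,z$ in it are distinct.

\begin{theorem}
Satisfiability of the sentences $\varphi\land\theta_\infty$ with $\varphi\in\ugf$ is \expsp-complete.
\end{theorem}
\begin{proof}
\emph{Lower bound.} A deterministic exponential-space machine gives a local map $F$ for which it is \expsp-hard to decide whether all words $F^j(c_0)$ avoid $\sharp$, given an initial word $c_0$. Let $I$ be a unary symbol. By Lemma \ref{labels}, a uniform sentence $\varphi$ can state the following.
\begin{itemize}
\item Every element has exactly one colour in $\mathbb Z_3$. If $S(x,y)$, then $\neg I(y)$ and the colour of $y$ is that of $x$ plus one.
\item For $i\in\mathbb Z_3$, the family $\LL_i$ consists of the supports of the $S$-facts whose first entry has colour $i$ or $i+1$, and the three-element supports of the $R$-facts whose first entry has colour $i$. It has a labelling $\lambda_i$ that avoids $\sharp$.
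\item There is a fact $S(x,y)$ such that $I(x)$ holds, $x$ has colour $0$ and $\lambda_0(\{x,y\})=c_0$.
\item If $S(x,y)$, $\neg I(x)$ and $x$ has colour $i+1$, then $\lambda_{i+1}(\{x,y\})=F(\lambda_i(\{x,y\}))$.
\end{itemize}
In a model of $\varphi\land\theta_\infty$, the fact in the third item starts a sequence $a_0,a_1,\dots$ with $S(a_j,a_{j+1})$ and $R(a_j,a_{j+1},a_{j+2})$. The sets $\{a_j,a_{j+1}\}$, $\{a_j,a_{j+1},a_{j+2}\}$ and $\{a_{j+1},a_{j+2}\}$ belong to $\LL_{j\bmod3}$, and by induction their label there is $F^j(c_0)$. So these words avoid $\sharp$. Conversely, if they avoid $\sharp$, take distinct elements $a_j$ of colour $j\bmod3$ with exactly these $S$-facts, $R$-facts and labels. Putting $I=\{a_0\}$ and $\lambda_2(\{a_0,a_1\})=c_0$ gives a model.

\smallskip
\emph{Upper bound.} By Lemma \ref{nf} we may assume that $\varphi$ is in normal form. Let $n=|\varphi\land\theta_\infty|$, and let $P$ be a non-empty set of $1$-types in which $S(x,x)$ is false. Let $\X$ be a structure with at most three elements. A \emph{cone over $\X$} is a structure with $\X$ as an induced substructure such that
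\begin{itemize}
\item its $1$-types belong to $P$, and it satisfies the universal requirements of $\varphi$;
\item each live set with at least two elements is a subset or a superset of $X$;
\item the existential requirements of $\varphi$ are met for all tuples whose support includes $X$.
\end{itemize}
Suppose that $\A\models\varphi$ realises only types in $P$ and that $\X=\A[H,f]$ for a shape $H$. Then $\X$ has a cone of size at most $2^{q(n)}$, for a fixed polynomial $q$. To obtain it, start from $H$ and process $V(H)$ as in Lemma \ref{block}, using only the rules of $\varphi$ and always adding only $Y$ and the new singletons. From now on cones are required to obey this size bound. Call $\X$ \emph{viable} if it has a cone. This can be tested in exponential space.

Define a directed graph $G_P$. Its vertices are the viable structures on $\{1,2\}$ that satisfy $S(1,2)\land\neg S(2,1)$. There is an arc from $\X$ to $\X'$ if some viable structure on $\{1,2,3\}$ satisfies $R(1,2,3)$, has no fact with support $\{1,3\}$, and induces $\X$ on $(1,2)$ and $\X'$ on $(2,3)$.

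We claim that $\varphi\land\theta_\infty$ is satisfiable iff some $P$ has the following two properties. First, it contains a type witnessing each conjunct $\exists z\,\mu(z)$. Second, each $\pi\in P$, viewed as a one-element structure, has a cone in which every pair in $S$ induces a vertex of $G_P$ that starts an infinite walk.

Given a model $\A$, let $P$ be its set of $1$-types and take the cones just constructed. A pair in $S$ in such a cone is isomorphic to its image $(a_0,a_1)$ in $\A$. By $\theta_\infty$, this image starts a sequence $a_0,a_1,\dots$ as above. The structure induced on each $(a_j,a_{j+1})$ is viable. So is the structure induced on $(a_j,a_{j+1},a_{j+2})$ after the facts with support $\{a_j,a_{j+2}\}$ are removed. This gives the infinite walk.

Conversely, start with one element of each type in $P$ and repeat the following steps, always using fresh elements. To each element attach the cone of its $1$-type. To each pair in $S$ in such a cone attach the sequence of triples given by its infinite walk. To each of these triples, and to the new pair in $S$ that it contains, attach a cone. Each piece is attached along an induced substructure and adds no facts on old elements. So the pieces remain induced substructures, and every live set lies in a piece. Hence the universal requirements hold. Every live set lies in a cone over one of its subsets, so the existential requirements hold. A cone over two or three elements creates no further live pairs. Thus every fact $S(x,y)$ lies on one of the attached sequences, and $\theta_\infty$ holds.

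Sets of types, cones and vertices of $G_P$ have descriptions of exponential length. An infinite walk exists iff a cycle is reachable, which can be tested in exponential space by Savitch's theorem. Hence the criterion is in \expsp. \qed
\end{proof}

\section{Conclusions}

We have determined which extensions of $\ugf$ by renamed copies of rule sentences of bounded width retain exponential models, and with them the \nexp\ upper bound. All the others are as hard as the full guarded fragment, and for finite sets of sentences the border is decidable.

Two questions remain open. The first concerns a single fixed sentence $\theta\in\gf$, without renaming. We have seen that satisfiability of $\varphi\land\theta$ for $\varphi\in\ugf$ can be complete for \nexp, for \expsp\ and for \twoexp. We do not know whether these are the only possibilities for satisfiable $\theta$. The second concerns sets $\Theta$ of unbounded width. If such a set has a wild finite subset, our lower bound applies. Otherwise each finite subset is tame, but our bound on the ranks of shapes grows with the width, and we do not know which complexities can occur.

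\end{document}
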